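# How Much Adaptivity Does Explore-Then-Commit Need in Zero-Sum Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner who controls both players of an unknown $m\times l$ zero-sum game, $m\le l$, with a unique pure Nash equilibrium. Yılmaz and Dimitrakakis gave Explore-Then-Commit (ETC) and elimination algorithms whose bounds pay for all $ml$ action pairs. We determine how far this cost can be reduced. Suppose every other pair has gap at least $\Delta$, the noise level is $\sigma$, and $\tau$ exploratory plays are made in $r$ batches. For large $\tau$, the minimax probability of committing to a wrong pair is
$$\exp\left(-\Theta\left(\frac{\tau\Delta^2}{\sigma^2\,l\,m^{1/\lceil r/2\rceil}}\right)\right),$$
with constants independent of $m$, $l$ and $r$. Thus every second batch gains at most a constant factor, and $\Theta(\log m)$ batches are needed to match sequential exploration. The same staircase governs high-probability regret. Expected regret has a single jump instead: its dependence on the dimensions falls from $ml$ to $m+l$ between three and four batches. Finally, elimination algorithms pay for every pair, however many phases they use.

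## 1 Introduction

This paper concerns finite two-player zero-sum games whose payoff matrix must be learned from play. One learner selects the actions of both players and sees a noisy payoff for the selected pair. Its goal is to settle on a pure Nash equilibrium (NE).

Yılmaz and Dimitrakakis [1] study three algorithms for this problem: uniform ETC, action pair elimination, and elimination with non-uniform exploration. They measure a pair by its duality gap $\Delta_{ij}$. After $\tau$ uniform plays, they bound the probability of committing to $(i,j)$ by $\exp(-\tau\Delta_{ij}^2/(16\sigma^2ml))$. For both elimination algorithms, the logarithmic term of their stated regret bound has order $\sigma^2\sum_{ij}\ln T/\Delta_{ij}$, where $T$ is the horizon.

All these bounds involve $ml$ pairs, although $O(m+l)$ entries certify the equilibrium: its own row and column, and one best response to each other action. Better exploration might therefore save a factor of $m$. The difficulty is that a best response found in one batch must be confirmed in another. Until then, the learner cannot tell which actions need further search. We show that this delay cannot be avoided.

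**Contributions.** For $3\le m\le l$, define
$$D_r=l\,m^{1/\lceil r/2\rceil}.$$
With $r$ exploration batches, the factor $ml$ in the ETC exponent cannot be reduced below order $D_r$, even if the gap is known (Section 4). A new algorithm, ETC-SC, attains $D_r$ without knowing the gap (Section 5).

We then determine the minimax regret with $B$ batches, counting the commit phase, on games whose gaps are all of order $\Delta$ (Section 6). For $m\ge4$ and large $T$, it equals $\sigma^2\ln T/\Delta$ times the following quantity, up to universal constants.

| Batches $B$ | $2,3$ | $4,5$ | $6,7$ | $2k,\,2k+1$ $(k\ge2)$ | unlimited |
|---|---|---|---|---|---|
| With probability $1-1/T$ | $lm$ | $lm^{1/2}$ | $lm^{1/3}$ | $lm^{1/k}$ | $l$ |
| In expectation | $lm$ | $l$ | $l$ | $l$ | $l$ |

Elimination obtains none of these savings. For every gap matrix, we construct a game on which it pays the whole sum $\sum_{ij}\ln T/\Delta_{ij}$, also with the non-uniform exploration of [1] (Section 7).

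## 2 Related Work

In multi-armed bandits, logarithmic lower bounds go back to Lai and Robbins [2]. ETC and its batched extensions are studied in [3, 4, 5], and identification with few batches in [6, 7, 8]. If only the smallest gap is prescribed, one uniform batch already gives the minimax error exponent in a bandit, up to a constant. The polynomial hierarchy above therefore needs two players.

Matrix games with bandit feedback were introduced in [9]. Sequential algorithms achieve logarithmic regret at a pure NE. Ito et al. [10] prove this for regret against fixed actions, and Abe, Ariu and Wang [11] for the cumulative duality gap used here. Both give lower bounds on separable games, which have $m+l-2$ terms.

The identification bounds of [12, 13] use the gaps along the equilibrium row and column. Those gaps can be arbitrarily small while every non-equilibrium pair has $\Delta_{ij}\ge\Delta$. The gaps of [1] are closer to those of maximin action identification [14]. For that problem, Li, Nguyen and Jun [15] give a fixed-budget algorithm. On our hard games, their bound has exponent $\tau\Delta^2/(\sigma^2ml)$ up to a logarithm, which ETC-SC improves by a factor of order $m$. None of [10–15] determines the effect of limiting the number of batches.

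We use several earlier ideas. Hiding special entries in the rows of a zero matrix is the basis of the noiseless saddle point lower bound of Dallant et al. [16]. Nested hard instances appear in [7], and reference environments that change between batches in [8]. Exploration followed by verification is due to Karnin [17]; see also [5]. Our weight update resembles Horstein's feedback scheme [18]. The new ingredients are a construction that wastes every second batch and a rank-based update whose constants do not grow with $r$.

## 3 Preliminaries

### 3.1 Games with Bandit Feedback

The payoff matrix is $A\in\mathbb R^{m\times l}$, and the row player maximizes. Replacing $A$ by $-A^\top$ exchanges the players, so we take $m\le l$. We assume $m\ge3$ and write $N=ml$, $N'=(m-1)(l-1)$ and $[n]=\{1,\dots,n\}$.

A play of $(i,j)$ returns $A(i,j)$ plus independent noise. Upper bounds allow any centered $\sigma$-subgaussian noise. Lower bounds use $\mathcal N(0,\sigma^2)$ noise.

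**Definition 1.** A *batch* is a list of plays fixed before any of their payoffs is seen. Its contents and length may depend on earlier batches and on internal randomness. An *$r$-batch ETC algorithm with budget $\tau$* makes at most $\tau$ plays in at most $r$ batches, and then commits to a pair $(\hat i,\hat j)$.

### 3.2 Gap Notions

Following [1], let
$$\Delta_{ij}=\max_{i'}A(i',j)-\min_{j'}A(i,j').$$
This is nonnegative, and it vanishes exactly at pure equilibria. If $(i^*,j^*)$ is a pure NE with value $v$, then $\Delta_{ij}=\Delta^x_i+\Delta^y_j$, where
$$\Delta_i^x=v-\min_jA(i,j)=\Delta_{ij^*},\qquad \Delta_j^y=\max_iA(i,j)-v=\Delta_{i^*j}.$$

Let $\mathcal G_\Delta$ be the set of games with a pure NE such that all other pairs have $\Delta_{ij}\ge\Delta$. Let $\mathcal B_\Delta\subset\mathcal G_\Delta$ consist of those with entries in $[-2\Delta,2\Delta]$. Their nonzero gaps lie in $[\Delta,4\Delta]$.

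### 3.3 Regret Notions

Let $n_{ij,T}$ count the plays of $(i,j)$ up to time $T$, and put
$$\widehat R_T=\sum_{i,j}\Delta_{ij}n_{ij,T},\qquad R_T=\mathbb E\widehat R_T.$$
The quantity $R_T$ is called the combined external regret in [1, Definition 3]. A *$B$-batch algorithm* makes all $T$ plays in at most $B$ batches.

## 4 Lower Bound for Batched ETC

Our hard games have the form
$$A=\begin{pmatrix}-\Delta Z&\mathbf 0\\ \Delta\mathbf 1^\top&-\Delta\end{pmatrix},\qquad Z\in\{0,1\}^{(m-1)\times(l-1)}.\tag{1}$$
We call the upper left part the *block*, and a position where $Z$ equals one a *mark*. Let $\mathcal H_\Delta$ be the set of matrices (1) in which one block row $i^*$ has no mark and every other block row has exactly one.

In such a game, row $i^*$ has minimum $0$ and the other rows have minimum $-\Delta$. Column $l$ has maximum $0$ and the other columns have maximum $\Delta$. Hence
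$$\Delta_{ij}=\Delta\,\mathbb I\{i\ne i^*\}+\Delta\,\mathbb I\{j\ne l\},$$
and $\mathcal H_\Delta\subset\mathcal B_\Delta$.

**Theorem 1.** *Every $r$-batch ETC algorithm with budget $\tau$ satisfies*
$$\max_{A\in\mathcal H_\Delta}\mathbb P_A\big((\hat i,\hat j)\ne(i^*,j^*)\big)\ge\frac14\exp\left(-\frac{14\,\tau\Delta^2}{\sigma^2D_r}\right).$$
*Moreover, if $\tau\le\sigma^2N'/(128\Delta^2)$, the left side is at least $1/4$ for every $r$.*

*Proof Sketch.* We run the algorithm in an artificial environment. In odd batches, every block row shows a mark. In even batches, the marks of a shrinking random set of rows disappear. The algorithm discovers this set only after the even batch, so it narrows its search once per two batches. Two genuine games with different equilibria both agree with this environment on all but an expected $O(\tau/D_r)$ plays. The full proof is in Appendix B.

The ties in (1) are inessential. For $0<\eta\le\Delta$, raise the other zeros in the equilibrium row by $\eta$ and lower those in the equilibrium column by $\eta$. This makes the NE strict and changes no $\Delta_{ij}$. Letting $\eta\to0$ gives the same bounds for the supremum over games with a strict NE.

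## 5 ETC-SC Algorithm

ETC-SC alternates between *searching* for a best response to each row and *checking* that response on fresh samples. It keeps a weight on every row, so that a row harmed by one unlucky stage can recover later.

Two copies of Algorithm 1 run in the same batches on separate samples. The copy on $A$ returns $\hat i$, and the copy on $-A^\top$ returns $\hat j$. Each average uses only that copy's plays in the current batch.

**Algorithm 1 (one copy of ETC-SC).** The matrix has $a$ rows and $b$ columns, where $(a,b)$ is $(m,l)$ or $(l,m)$.

1. Set $k=\lceil r/2\rceil$, $\rho=m^{1/k}$, $\beta=eD_r/b$, $q=\tau/(120D_r)$, and $w_1(i)=1/a$ for all rows $i$.
2. For stages $h=1,\dots,k-1$:
   - *Search batch.* For each row $i$, play each of its pairs $d_h(i)=\lceil (q\beta/k)(w_h(i)+1/a)\rceil$ times. Let $c_h(i)$ be a column with the smallest average.
   - *Check batch.* Play each pair $(i,c_h(i))$ another $d_h(i)+\lceil q\rho/k\rceil$ times. Let $Y_h(i)$ be its average.
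   - *Update.* Define the probability vector $w_{h+1}$ by
   $$w_{h+1}(i)\propto\frac{w_h(i)}{(1+\beta u_h(i))^2},\qquad u_h(i)=\sum_{i':\,Y_h(i')\ge Y_h(i)}w_h(i').$$
3. Let $\mathcal L=\{i:\sum_{h=1}^kw_h(i)\ge k/(8\beta)\}$.
4. *Final batch.* Play each pair in the rows of $\mathcal L$ exactly $\lceil q\rceil$ times. Return a row of $\mathcal L$ whose smallest average is largest, or any row if $\mathcal L$ is empty.

The algorithm uses $2k-1\le r$ batches. It needs neither $\Delta$ nor $\sigma$.

**Theorem 2.** *Let $\tau\ge\tau_0:=kN\max\{8,\ 1500\,\sigma^2\Delta^{-2}\ln(2kN)\}$. Then ETC-SC makes at most $\tau$ plays, and for every $A\in\mathcal G_\Delta$,*
$$\mathbb P_A\big((\hat i,\hat j)\ne(i^*,j^*)\big)\le13\exp\left(-\frac{\tau\Delta^2}{2^{15}\sigma^2D_r}\right).$$

*Proof Sketch.* The update multiplies the weight of a row by about $\beta$, unless weight of order $1/\beta$ scores at least as high. So the equilibrium row enters $\mathcal L$ unless its own checks often fail or wrong rows of substantial total weight escape refutation. Sampling in proportion to weight lets us bound these failures over all stages at once. The full proof is in Appendix C.

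**Corollary 1.** *Let $\Delta\le\sigma$ and $\delta\le1/16$. Let $\tau_r^*(\delta)$ be the least budget with which an $r$-batch ETC algorithm errs with probability at most $\delta$ throughout $\mathcal G_\Delta$. For universal constants $c,C>0$,*
$$c\,\frac{\sigma^2}{\Delta^2}\Big(N+D_r\ln\frac1\delta\Big)\le\tau^*_r(\delta)\le C\,\frac{\sigma^2}{\Delta^2}\Big(N\ln^2N+D_r\ln\frac1\delta\Big).$$

*Proof.* The lower bound combines the two parts of Theorem 1. For the upper bound, apply Theorem 2 with $\min\{r,2\lceil\log_2m\rceil\}$ batches. This increases $D_r$ by at most a factor of two and gives $\tau_0=O(\sigma^2\Delta^{-2}N\ln^2N)$. ∎

In an $n\times n$ game, the coefficient of $\sigma^2\Delta^{-2}\ln(1/\delta)$ therefore has order
$$n^2,\ n^2,\ n^{3/2},\ n^{3/2},\ n^{4/3},\ n^{4/3},\ \dots$$
for $r=1,2,3,\dots$. It takes $\Theta(\log n)$ batches to reach the sequential order $n$.

## 6 Regret with Few Batches

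A general batched algorithm need not fix its exploration budget or ever commit. Its high-probability regret still follows the staircase.

**Theorem 3.** *Let $B\ge2$ and $0<\delta<1/4$, and note that $D_{B-1}=l\,m^{1/\lfloor B/2\rfloor}$. If a $B$-batch algorithm satisfies $\mathbb P_A(\widehat R_T>x)\le\delta$ for all $A\in\mathcal H_\Delta$, then*
$$x\ge\min\left\{\frac{T\Delta}{2},\ \frac{\sigma^2D_{B-1}}{14\Delta}\ln\frac1{4\delta}\right\}.$$
*Conversely, ETC-SC with $r=B-1$ and a suitable budget meets this guarantee throughout $\mathcal B_\Delta$ with*
$$x=4\Delta(\tau_0+1)+2^{17}\frac{\sigma^2D_{B-1}}{\Delta}\ln\frac{13}\delta.$$

*Proof Sketch.* In $\mathcal H_\Delta$, every informative play costs at least $\Delta$, and the payoffs of the last batch affect no action. This reduces the lower bound to Theorem 1. See Appendix D.

Expected regret behaves differently, because the learner can afford an expensive repair that is rarely needed. Searching, checking, repairing and committing take four batches, and three do not suffice.

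**Theorem 4.** *Let $m\ge4$ and $T\ge N$. Let $V_B$ be the minimax value of $R_T$ over $B$-batch algorithms and games in $\mathcal B_\Delta$. Put $n(s)=\lceil64\sigma^2\Delta^{-2}\ln(2s)\rceil$. For $B\in\{2,3\}$,*
$$\frac{\sigma^2N'}{10\Delta}\ln\Big(1+\frac{5T\Delta^2}{8\sigma^2N'}\Big)\le V_B\le4\Delta\big(N\,n(T)+1\big).$$
*For every $B\ge4$,*
$$\frac{\sigma^2(l-1)}{8\Delta}\ln\Big(1+\frac{T\Delta^2}{2\sigma^2(l-1)}\Big)\le V_B\le4\Delta\big((2m+2l+1)\,n(T)+N\,n(N)+1\big).$$

*Proof Sketch.* For three batches, we show a genuine game in the first batch, which forces the second to be cheap. The second batch then reveals two unexpected unmarked rows, too late for the learner to tell them apart. See Appendix E.

Theorem 3 with $\delta=1/T$ and Theorem 4 give the table in Section 1.

## 7 Lower Bound for Action Pair Elimination

The algorithms above may return to a pair after neglecting it. Elimination gives up this option.

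**Definition 2.** An algorithm is *$\kappa$-balanced* if, whenever it plays a pair for the $s$-th time, no pair has been played more than $\kappa s$ times.

Consider an algorithm that cycles through its surviving pairs, discards pairs permanently by any rule, and may commit to a survivor. It is $1$-balanced. This is the sampling scheme of ETC-TPZSG and ETC-TPZSG-AE in [1]. Their non-uniform variant gives the survivors of a phase numbers of plays within a factor of two of each other. With those plays in cyclic order, it is $2$-balanced.

Call an algorithm *consistent* on a class of games if $R_T=o(T^\alpha)$ for every $\alpha>0$ and every game in the class. It may know $T$.

**Theorem 5.** *(a) Let $(\Delta_{ij})$ be the gap matrix of any game with a unique pure NE. There is a game with these gaps on which every $\kappa$-balanced algorithm that is consistent on games with a unique pure NE satisfies*
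$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\frac{2\sigma^2}{\kappa}\sum_{(i,j)\ne(i^*,j^*)}\frac1{\Delta_{ij}}.$$
*(b) There is a game in $\mathcal B_\Delta$ on which every $\kappa$-balanced algorithm that is consistent on $\mathcal B_\Delta$ satisfies $\liminf R_T/\ln T\ge\sigma^2N'/(2\kappa\Delta)$.*

*Proof Sketch.* We place all nonzero payoffs in the equilibrium row and column. Any pair then becomes an equilibrium after changing two entries, so no pair can be discarded early. See Appendix F.

Thus no change of elimination rule can remove the sum over pairs in [1]. By part (b) and Theorem 4, four unrestricted batches beat any number of elimination phases by a factor of order $m$. Theorem 5 is a lower bound only. We neither claim nor use that this sum is an upper bound when the gaps have very different sizes.

## 8 Discussion

The dependence on $ml$ in [1] is unavoidable for uniform ETC, for ETC with two exploration batches, and for elimination. Beyond these classes, the possible improvement in the error exponent is exactly of order $m^{1-1/\lceil r/2\rceil}$. The proof of Theorem 2 uses only the gaps between row minima, so Algorithm 1 also identifies the maximin row of a game without a pure NE.

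We have not optimized the constants, and a factor $\ln^2N$ remains in the term of Corollary 1 that does not depend on $\delta$. Our matching regret bounds concern large horizons and gaps of comparable size. It is open what replaces $D_r$ for an arbitrary gap matrix, or under the stronger gap assumption of [12, 13].

## A Useful Properties

We use two standard facts [19, Chapters 5, 14 and 15]. First, an average of $s$ payoffs exceeds its mean by at least $\epsilon$ with probability at most $e^{-s\epsilon^2/(2\sigma^2)}$. The same holds for the lower tail.

Second, let $Q$ and $P$ be the laws of one algorithm's run, including its internal randomness, in two Gaussian environments. By the chain rule,
$$\mathrm{KL}(Q\|P)=\frac1{2\sigma^2}\,\mathbb E_Q\sum_t(\mu_t^Q-\mu_t^P)^2,\tag{2}$$
where $\mu^Q_t$ and $\mu^P_t$ are the means the environments assign to play $t$. These means may depend on the batch number.

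**Lemma 1.** *If $Q(E)\ge1/2$, then $P(E)\ge\frac14e^{-2\mathrm{KL}(Q\|P)}$.*

*Proof.* By data processing, and since binary entropy is at most $\ln2$, we have $\mathrm{KL}(Q\|P)\ge Q(E)\ln(1/P(E))-\ln2$. ∎

**Lemma 2.** *If $u,y\ge0$ and $ue^u\ge y$, then $u\ge\frac12\ln(1+y)$.*

*Proof.* We have $e^{2u}\ge(1+u)e^u\ge1+y$. ∎

**Lemma 3.** *In Algorithm 1, $w_{h+1}(i)\ge\beta w_h(i)/(1+\beta u_h(i))^2$.*

*Proof.* Sort the rows by decreasing $Y_h$, and let $U_s$ be the total weight of the first $s$ rows. The $s$-th row has $u_h\ge U_s$. Hence the normalizing constant is at most
$$\sum_s\frac{U_s-U_{s-1}}{(1+\beta U_s)^2}\le\int_0^1\frac{dx}{(1+\beta x)^2}\le\frac1\beta.\qquad∎$$

## B Proof of Theorem 1

Let $k=\lceil r/2\rceil$. By adding empty batches, assume there are exactly $2k$.

**Construction.** Put $\lambda=((m-1)/2)^{1/k}\ge1$ and $s_h=\lceil2\lambda^{k-h}\rceil$ for $0\le h\le k$. Then $s_0=m-1$, $s_k=2$ and $s_h/s_{h-1}\le3/(2\lambda)$.

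Let $S_0=[m-1]$. For $1\le h\le k$, let $S_h$ be a uniform subset of $S_{h-1}$ of size $s_h$, and let $S_{k+1}=\emptyset$. Write $g(i)=\min\{h:i\notin S_h\}$. Independently of the sets, draw independent uniform columns $c_h(i)\in[l-1]$ for $i\in[m-1]$ and $h\in[k+1]$. Denote all these choices by $\omega$.

We define matrices of the form (1) through their marks. For $h\in[k]$ and $z\in S_k$:

- In $M_{2h-1}$, each block row $i$ has its mark in column $c_{\min\{h,g(i)\}}(i)$.
- $M_{2h}$ is obtained from $M_{2h-1}$ by erasing the marks of the rows in $S_h$.
- In $A_z$, each block row $i\ne z$ has its mark in column $c_{g(i)}(i)$, and row $z$ has none.

Then $A_z\in\mathcal H_\Delta$, with equilibrium row $z$. Let $Q_\omega$ be the law of the run in which batch $t$ is answered from $M_t$.

**Counting disagreements.** Call a play of $(i,j)$ *exposed* if, for some $h$, we have $i\in S_h$ and one of the following holds:

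1. The play is in batch $2h-1$ and $j=c_h(i)$.
2. The play is in batch $2h-1$ or $2h$ and $j=c_{g(i)}(i)$.

Rows outside $S_h$ are identical in $M_{2h-1}$, $M_{2h}$ and $A_z$. So a play that is not exposed has the same mean under $Q_\omega$ and in both games $A_z$. For an exposed play, the means differ by at most $\Delta$.

Fix the noise sequence and the algorithm's randomness, which are independent of $\omega$. The matrix $M_{2h-1}$ depends only on $S_0,\dots,S_{h-1}$ and $c_1,\dots,c_h$. In particular, it does not reveal $S_h$. It follows that:

- the plays of batch $2h-1$ are determined by $S_0,\dots,S_{h-1}$ and $c_1,\dots,c_{h-1}$;
- the plays of batch $2h$ are determined by $S_0,\dots,S_{h-1}$ and $c_1,\dots,c_h$.

Condition on the variables that determine one of these two batches. Any given row lies in $S_h$ with probability at most $3/(2\lambda)$. Now condition also on all the sets. If $i\in S_h$, then $g(i)>h$, so $c_{g(i)}(i)$ is still uniform. For batch $2h-1$, so is $c_h(i)$. Each play is therefore exposed with conditional probability at most
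$$2\cdot\frac3{2\lambda}\cdot\frac1{l-1}\le\frac{14}{D_r},$$
where we used $\lambda\ge m^{1/k}/3$ and $l-1\ge2l/3$.

**Change of measure.** There are at most $\tau$ plays. So for some $\omega$, the expected number of exposed plays under $Q_\omega$ is at most $14\tau/D_r$. By (2),
$$\mathrm{KL}(Q_\omega\|\mathbb P_{A_z})\le\frac{7\tau\Delta^2}{\sigma^2D_r}\qquad\text{for both }z\in S_k.$$
For one of the two, $Q_\omega(\hat i\ne z)\ge1/2$. Lemma 1 proves the first claim.

**Small budgets.** Let $M$ have a mark in an independent uniform column $c(i)\in[l-1]$ of every block row. Now let $A_z$ be $M$ with the mark of row $z$ erased. Put $t=8\tau/(m-1)$. Let $E_z$ be the event that the algorithm commits to row $z$ or requests more than $t$ plays in it.

Stop the run just before the number of plays in row $z$ would exceed $t$. The stopped run determines $E_z$. Since $A_z$ does not depend on $c(z)$, formula (2) shows that the divergence $\mathrm{KL}(\mathbb P_{A_z}\|\mathbb P_M)$ of the stopped runs, averaged over $c$, is at most
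$$\frac{t\Delta^2}{2\sigma^2(l-1)}\le\frac1{32}.$$
By the inequalities of Pinsker and Jensen, the average of $\mathbb P_{A_z}(E_z)-\mathbb P_M(E_z)$ is at most $1/8$.

In any run, at most $1+(m-1)/8$ of the events $E_z$ occur. Averaging over $z$ as well, the probability of success is at most $\frac1{m-1}+\frac18+\frac18\le\frac34$. ∎

## C Proof of Theorem 2

We analyze one copy of Algorithm 1 and write $D=D_r$. Its matrix has a row $i^*$ with minimum $v$, and all other rows have minimum at most $v-\Delta$. Put $\gamma=a/m=l/b\ge1$. Then
$$ab=N,\qquad a\rho\le D\le N,\qquad\beta=e\rho\gamma,\qquad a=\gamma\rho^k.$$

**Budget.** We have $\sum_id_h(i)\le2q\beta/k+a$ and $|\mathcal L|\le\min\{8\beta,a\}$. Since $b\ge3$ and $\beta b=eD$, the number of plays is at most
$$2(b+1)q\beta+aq\rho+(k-1)a(b+2)+8\beta bq+N\le\Big(\frac{32e}3+1\Big)qD+2kN.$$
This is at most $30qD+2kN\le\tau/2$.

**Failures within a stage.** Let $\theta=\Delta^2/(32\sigma^2)$. A one-sided error of $\Delta/4$ in an average of $s$ payoffs has probability at most $e^{-\theta s}$. The assumption $\tau\ge\tau_0$ gives
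$$\frac{\theta q\beta}{ka}=\frac{e\theta qD}{kN}=\frac{e\tau\Delta^2}{3840\,\sigma^2kN}\ge\ln(2kN).\tag{3}$$
Define the events
$$F_h(i)=\{Y_h(i)\ge v-\Delta/4\}\quad(i\ne i^*),\qquad G_h=\{Y_h(i^*)<v-\Delta/4\}.$$
Write $\mathbb P_h$ and $\mathbb E_h$ for conditioning on the history before stage $h$.

Fix $i\ne i^*$ and a minimal entry of row $i$. Suppose the search overestimates that entry by less than $\Delta/4$ and underestimates each other entry of the row by less than $\Delta/4$. Then the mean at $(i,c_h(i))$ is at most $v-\Delta/2$. If the check also overestimates by less than $\Delta/4$, then $F_h(i)$ does not occur. Every entry of row $i^*$ is at least $v$, so $G_h$ requires an error in the check. Hence
$$\mathbb P_h(F_h(i))\le(b+1)e^{-\theta d_h(i)},\qquad\mathbb P_h(G_h)\le e^{-\theta(d_h(i^*)+q\rho/k)}.\tag{4}$$

**Failures over all stages.** Put
$$x_h=\sum_{i\ne i^*}w_h(i)\,\mathbb I\{F_h(i)\},\qquad X=\sum_{h<k}x_h,\qquad f=\sum_{h<k}\mathbb I\{G_h\}.$$
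Under $\mathbb P_h$, the events $F_h(i)$ are independent, because each depends only on fresh samples from its own row. By (3), (4) and the definition of $d_h(i)$,
$$\mathbb E_h\,e^{\theta q\beta x_h/k}\le\Big(1+\frac{b+1}{2kN}\Big)^a\le e^{1/k},\qquad \mathbb E_h\,e^{\theta q\rho\,\mathbb I\{G_h\}/k}\le1+\frac1{2kN}\le e^{1/k}.$$
Iterating over the stages and applying Markov's inequality gives
$$\mathbb P\Big(X>\frac k{8\beta}\Big)\le e^{1-\theta q/8},\qquad\mathbb P\Big(f>\frac k{8\rho}\Big)\le e^{1-\theta q/8}.\tag{5}$$

**The equilibrium row enters the list.** Suppose neither event in (5) occurs, and let $W=\sum_{h\le k}w_h(i^*)$. Iterating Lemma 3 from $w_1(i^*)=1/a$ yields
$$k+(k-1)\ln\gamma=\ln\frac{\beta^k}a\le\ln(\beta w_k(i^*))+2\sum_{h<k}\ln(1+\beta u_h(i^*)).$$
Outside $G_h$, we have $u_h(i^*)\le w_h(i^*)+x_h$. On $G_h$, we use $u_h(i^*)\le1$ and
$$\ln(1+\beta)\le\ln(4\rho\gamma)\le2\rho+\ln\gamma.$$
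Together with $\ln y\le\ln(1+y)\le y$, these give
$$k+(k-1)\ln\gamma\le2\beta W+2\beta X+4f\rho+2f\ln\gamma.$$
Here $2\beta X\le k/4$ and $4f\rho\le k/2$. Also $2f\le k-1$, since $f=0$ when $k=1$ and $2f\le k/4$ otherwise. Therefore $2\beta W\ge k/4$, which means $i^*\in\mathcal L$.

**The final batch.** Given $i^*\in\mathcal L$, a mistake requires one of two errors of size at least $\Delta/2$: an entry of row $i^*$ is underestimated, or the fixed minimal entry of another listed row is overestimated. This has probability at most $(a+b)e^{-4\theta q}$. By (3), $e\theta q\ge\ln N\ge\ln(a+b)$, so this probability is at most $e^{-\theta q/8}$.

The two copies together err with probability at most $2(2e+1)e^{-\theta q/8}$. Finally, $2(2e+1)<13$ and $\theta q/8=\tau\Delta^2/(30720\,\sigma^2D)$. ∎

## D Proof of Theorem 3

Since $\delta<1$, we have $x\ge0$. Suppose $x<T\Delta/2$. We turn the given algorithm into a $(B-1)$-batch ETC algorithm for $\mathcal H_\Delta$ with budget $x/\Delta$.

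Simulate its first $B-1$ batches. Column $l$ is the same throughout $\mathcal H_\Delta$, so its payoffs can be generated internally. If a batch would bring the number of other plays above $x/\Delta$, stop before that batch and commit arbitrarily. Otherwise, compute the last batch without playing it, and commit to the most frequent pair among all $T$ plays.

Couple this simulation with the original run. On the event $\widehat R_T\le x$, the simulation is not stopped, and more than half the plays are at the NE. So the ETC algorithm errs with probability at most $\delta$. Theorem 1 gives
$$\delta\ge\frac14\exp\left(-\frac{14x\Delta}{\sigma^2D_{B-1}}\right),$$
which is the lower bound.

For the upper bound, take $\tau=\lceil\max\{\tau_0,\ 2^{15}\sigma^2\Delta^{-2}D_{B-1}\ln(13/\delta)\}\rceil$, and stop at time $T$ if necessary. By Theorem 2, with probability at least $1-\delta$, at most $\tau$ plays miss the NE. Each costs at most $4\Delta$. ∎

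## E Proof of Theorem 4

In both lower bounds, $R$ denotes the algorithm's worst expected regret on $\mathcal B_\Delta$.

**Case 1: lower bound for $B\le3$.** Draw distinct rows $i_0,i_1,i_2\in[m-1]$ uniformly. Independently, draw independent uniform columns $c_1(i),c_2(i)\in[l-1]$ for each block row. Define four matrices of the form (1):

- $M_1\in\mathcal H_\Delta$ has the marks $(i,c_1(i))$ for $i\ne i_0$.
- $M_2$ is $M_1$ with the marks of rows $i_1,i_2$ erased and the mark $(i_0,c_2(i_0))$ added.
- $A_1$ is $M_2$ with $(i_2,c_2(i_2))$ added, and $A_2$ is $M_2$ with $(i_1,c_2(i_1))$ added.

For $z\in\{1,2\}$, the game $A_z$ lies in $\mathcal H_\Delta$ and has equilibrium row $i_z$. Let $Q$ be the law of the first two batches when they are answered from $M_1$ and $M_2$.

The matrix $M_1$ can differ from $A_1$ or $A_2$ only at five positions: $(i_z,c_1(i_z))$ for $z=1,2$, and $(i_z,c_2(i_z))$ for $z=0,1,2$. Each is uniform on the block and independent of the plays of the first batch.

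The matrix $M_2$ differs from $A_1$ or $A_2$ only at $(i_1,c_2(i_1))$ and $(i_2,c_2(i_2))$. The plays of the second batch depend on our draws only through $i_0$ and $c_1$. Each hits one of these two positions with conditional probability at most $2/((m-2)(l-1))\le5/N'$.

For fixed draws, the plays selected in the first two batches have the same law under $Q$ as in the genuine game $M_1$. Every play in the block costs at least $\Delta$ there, so their expected number is at most $R/\Delta$. By averaging and (2), some choice of the draws satisfies
$$2\,\mathrm{KL}(Q\|\mathbb P_{A_z})\le u:=\frac{5R\Delta}{\sigma^2N'}\qquad(z=1,2),$$
where both laws describe the first two batches and the internal randomness.

These data determine all $T$ plays. For some $z$, row $i_z$ is played at most $T/2$ times with $Q$-probability at least $1/2$. Lemma 1 gives $R\ge(T\Delta/8)e^{-u}$, that is, $ue^u\ge5T\Delta^2/(8\sigma^2N')$. Lemma 2 completes this case.

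**Case 2: lower bound for any $B$.** This is the usual bandit argument. Let $A(i,j)=\Delta\,\mathbb I\{j\ne1\}-\Delta\,\mathbb I\{i\ne1\}$. Some column $j\ne1$ is played at most $R/((l-1)\Delta)$ times in expectation. Lower that column by $2\Delta$ to obtain $A'\in\mathcal B_\Delta$. Then
$$2\,\mathrm{KL}(\mathbb P_A\|\mathbb P_{A'})\le u:=\frac{4R\Delta}{\sigma^2(l-1)}.$$
Let $E$ be the event that column 1 is played at least $T/2$ times. If $\mathbb P_A(E)<1/2$, then $R\ge T\Delta/4$. Otherwise, Lemma 1 bounds $\mathbb P_{A'}(E)$ from below. In both cases $R\ge(T\Delta/8)e^{-u}$, and Lemma 2 applies.

**Case 3: upper bounds.** Call a batch *accurate* if each of its averages has error less than $\Delta/4$. Suppose a batch plays each pair of some set $n(s)$ times, where $s\ge N$. It is inaccurate with probability at most $2N/(2s)^2\le1/(2s)$. After an accurate batch on all pairs, the empirical maximin row and minimax column form the NE. Taking $s=T$ and committing to that pair proves the bound for $B\in\{2,3\}$.

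For $B\ge4$, proceed as follows, stopping at time $T$ if necessary.

1. Play every pair $n(N)$ times. Record the empirical maximin row $\hat i$, the empirical minimax column $\hat j$, and an empirical best response to every row and every column.
2. Play $n(T)$ times each pair in row $\hat i$ or column $\hat j$, and each recorded best-response pair. Using these new averages, accept if both conditions hold:
   - every other row's response pair is strictly below all entries of row $\hat i$;
   - every other column's response pair is strictly above all entries of column $\hat j$.
3. If the test rejects, play every pair $n(T)$ times and recompute $(\hat i,\hat j)$ from this batch.
4. Commit to $(\hat i,\hat j)$.

Suppose batch 2 is accurate and $\hat i\ne i^*$. The response pair of row $i^*$ has average above $v-\Delta/4$, while row $\hat i$ has an average below $v-3\Delta/4$. So the test rejects. The same holds for columns. The commitment is therefore wrong only if batch 2 or batch 3 is inaccurate, which has probability at most $1/T$.

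Suppose batches 1 and 2 are accurate. Then the candidate is the NE, and each wrong row's response pair has mean at most $v-\Delta/2$. Its new average is below $v-\Delta/4$, while all averages in row $i^*$ are above $v-\Delta/4$. Columns are symmetric, so the test accepts. Hence batch 3 occurs with probability at most $1/(2N)+1/(2T)\le1/N$.

The expected number of plays off the NE is thus at most $N\,n(N)+2(m+l)\,n(T)+n(T)+1$. Each costs at most $4\Delta$. ∎

## F Proof of Theorem 5

**Lemma 4.** *Let a $\kappa$-balanced algorithm be consistent on a game $A'$ with unique pure NE $(i,j)$. For every $A\ne A'$,*
$$\liminf_{T\to\infty}\frac{\mathbb E_A\,n_{ij,T}}{\ln T}\ge\frac{2\sigma^2}{\kappa\|A-A'\|_F^2}.$$

*Proof.* Fix $\epsilon\in(0,1)$ and put
$$s=\Big\lfloor\frac{2(1-\epsilon)\sigma^2\ln T}{\kappa\|A-A'\|_F^2}\Big\rfloor,\qquad s'=\lfloor\kappa s\rfloor+1.$$
For large $T$, some pair must reach $s'$ plays. Let $E$ be the event that $(i,j)$ has fewer than $s$ plays when this first happens. On $E$, Definition 2 forbids any further play of $(i,j)$. Consistency therefore gives $\mathbb P_{A'}(E)\le T^{-1+o(1)}$.

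Draw the payoffs of each pair in advance. The event $E$ depends only on the internal randomness and the first $s'$ payoffs of each pair. Under $A$, the log-likelihood ratio $\Lambda$ of these payoffs, for $A$ against $A'$, is Gaussian with mean
$$K=\frac{s'\|A-A'\|_F^2}{2\sigma^2}=(1-\epsilon+o(1))\ln T$$
and variance $2K$. By Chebyshev's inequality,
$$\mathbb P_A(E)\le\mathbb P_A\big(\Lambda>(1-\epsilon/2)\ln T\big)+T^{1-\epsilon/2}\,\mathbb P_{A'}(E)\longrightarrow0.$$
So $\mathbb E_A\,n_{ij,T}\ge(1-o(1))s$. Let $\epsilon\to0$. ∎

**Part (a).** Relabel so that the equilibrium is $(1,1)$, and write $\Delta_{ij}=\Delta^x_i+\Delta^y_j$ as in Section 3.2. Define
$$A(i,1)=-\Delta^x_i,\qquad A(1,j)=\Delta^y_j,\qquad A(i,j)=0\quad(i,j\ge2).$$
Row $i$ has minimum $-\Delta_i^x$ and column $j$ has maximum $\Delta_j^y$. So $A$ has the prescribed gaps.

Fix $(i,j)\ne(1,1)$ and set the entries $(i,1)$ and $(1,j)$ to zero. Row $i$ is now nonnegative, column $j$ is nonpositive, and their common entry is zero. Add $\eta>0$ to the rest of row $i$ and subtract $\eta$ from the rest of column $j$. In the resulting game $A'$, the pair $(i,j)$ is a strict NE, and hence the only pure one. As $\eta\to0$,
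$$\|A-A'\|_F^2\to(\Delta_i^x)^2+(\Delta_j^y)^2\le\Delta_{ij}^2.$$
Lemma 4 gives $\liminf\mathbb E_A\,n_{ij,T}/\ln T\ge2\sigma^2/(\kappa\Delta_{ij}^2)$. Multiply by $\Delta_{ij}$ and sum.

**Part (b).** Use the same $A$ with $\Delta_i^x=\Delta_j^y=\Delta$ for all $i,j\ge2$. For such a pair $(i,j)$, let $A'$ be $A$ with the signs of the entries $(i,1)$ and $(1,j)$ reversed.

In $A'$, row $i$ has minimum $0$ and the other rows have minimum $-\Delta$. Column $j$ has maximum $0$ and the other columns have maximum $\Delta$. So $A'\in\mathcal B_\Delta$, its NE is $(i,j)$, and $\|A-A'\|_F^2=8\Delta^2$. Each of these $N'$ pairs has gap $2\Delta$ in $A$. Lemma 4 gives
$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge N'\cdot2\Delta\cdot\frac{2\sigma^2}{8\kappa\Delta^2}=\frac{\sigma^2N'}{2\kappa\Delta}.\qquad∎$$
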